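# Pointwise Estimation in a Regression Model with Pairwise Independent Multiplicative and Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the model $Y=f(X)U+V$ with uniform design, standard normal $U$ and additive noise $V$ of known law, when $X$, $U$ and $V$ are independent only in pairs. The function $r=f^2\le B$ is estimated at a point over a local Hölder ball of order $s$. If $V$ takes values in a lattice, a wavelet estimator attains the optimal rate $n^{-s/(2s+1)}$. Under a quantitative non-lattice condition, which holds whenever $V$ has a density, we treat three types of tails. If the support of $V$ has finite diameter $D$, the minimax risk is asymptotic to $D\sqrt{B/(2\ln n)}$, and the non-lattice condition is sharp apart from its boundary case. If both tails are $\exp\{-(c+o(1))|v|^\alpha\}$ with $\alpha>2$, the risk is asymptotic to an explicit multiple of $(\ln n)^{-(\alpha-2)/(2\alpha-2)}$. For normal, Laplace or Student noise, $r$ is not identifiable.

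## 1. Introduction

Estimating a variance function is a basic problem of nonparametric regression. In the classical model $Y_i=g(X_i)+f(X_i)U_i$, one seeks $r=f^2$ from the data $(X_1,Y_1),\dots,(X_n,Y_n)$. Minimax and adaptive results have been obtained by Wang et al. [1], Cai and Wang [2], Shen et al. [3] and, for constant variance, Aronow and Lopatto [4].

Chesneau et al. [5] and Kou, Huang and Guo [6] considered the model

$$Y_i=f(X_i)U_i+V_i,\qquad i\in\{1,\dots,n\},\tag{1}$$

and gave wavelet estimators of $r$ with rate $n^{-s/(2s+1)}$, under integrated and pointwise risk respectively. When $V$ is random noise, both papers make three independence assumptions: $X$ is independent of $U$, $U$ of $V$, and $V$ of $X$. Their unbiasedness calculations use more, namely that $U$ is independent of the pair $(X,V)$.

The difference matters. Let $G$ be the law of $V$, and multiply the product law of $(X,U,V)$ by $1+\chi(x)\tanh(u)b(v)$, where $|\chi|,|b|\le1$ and $\int_0^1\chi=\int b\,dG=0$. For uniform $X$ and standard normal $U$, all three independence assumptions still hold, but

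$$\mathbb E[Y^2\mid X=x]=r(x)+\mathbb E[V^2]+2f(x)\chi(x)\,\mathbb E[U\tanh U]\,\mathbb E[Vb(V)].$$

Estimators that smooth $Y_i^2-\mathbb E[V^2]$ are then inconsistent in general. Here each noise has the same law at every location and the two are independent overall, but their interaction varies with $x$.

This paper asks how well any method can estimate $r(x_0)$ under pairwise independence alone. The answer depends on the arithmetic and the tails of $G$. In the table, $B$ is an upper bound for $r$, and the last three rows require the non-lattice condition C4 of Section 2.

| Law of $V$ | Minimax pointwise risk |
|---|---|
| Lattice, with any tails | of order $n^{-s/(2s+1)}$ |
| Support of finite diameter $D$ | $(1+o(1))\,D\sqrt{B/(2\ln n)}$ |
| Both tails $e^{-(c+o(1))v^\alpha}$, $\alpha>2$ | $(1+o(1))\frac{\alpha-1}{\alpha}(c\alpha)^{-\frac1{\alpha-1}}\big(\frac{B}{2\ln n}\big)^{\frac{\alpha-2}{2\alpha-2}}$ |
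| Normal or heavier tails, in the sense of T3 | $r(x_0)$ is not identifiable |

For example, a noise uniform on $\{0,\frac12,1\}$ permits the rate $n^{-s/(2s+1)}$. For a noise uniform on $\{0,\frac1{\sqrt2},1\}$, the minimax risk is asymptotic to $\sqrt{B/(2\ln n)}$.

The closest earlier work concerns a constant normal variance observed together with an independent signal of unknown law. Matias [7] and Butucea and Matias [8] found logarithmic rates, and Wu and Yang [9] treated signals with finitely many values. Kotekal [10] proved that the optimal rate for bounded signals is $\ln\ln n/\ln n$. These works rely on a convolution structure, which is lost here: both laws are known, and the nuisance parameter is their coupling. Sums with given marginals were studied by Makarov [11] and Bernard et al. [12], and laws with given pairwise marginals by Gladkov et al. [13]. We know of no minimax result for the present problem.

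Several of our tools are classical. Characteristic functions are used to estimate a normal variance in [8], and sample extremes are used under additive errors by Goldenshluger and Tsybakov [14]. The small-divisor equation in Section 5 is of the type studied by Wintner [15]. The main new step is the coupling of Lemma 5. It increases the variance of a normal summand while leaving the law of the sum almost, or exactly, unchanged.

## 2. Assumptions, Local Hölder Space and Lattice Index

Fix $x_0\in(0,1)$, an open interval $\Omega\subset(0,1)$ containing $x_0$, and constants $B,C_0>0$. For $s=N+\delta$ with $N\in\{0,1,\dots\}$ and $0<\delta\le1$, let $H^s(\Omega)$ consist of the measurable functions $r:[0,1]\to[0,B]$ such that

$$|r^{(N)}(x)-r^{(N)}(y)|\le C_0|x-y|^\delta,\qquad x,y\in\Omega.$$

The derivatives of order at most $N$ are then bounded on $\Omega$, uniformly over this class.

The triples $(X_i,U_i,V_i)$ are independent copies of $(X,U,V)$. The following assumptions are in force throughout.

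- C1: $X$ is uniform on $[0,1]$, $U$ is standard normal, and $V$ has a known law $G$.
- C2: Any two of $X,U,V$ are independent.
- C3: $f$ is measurable and $r=f^2\in H^s(\Omega)$.

Unlike [6], we do not assume that $Y$ is bounded, since under C1–C3 this would force $f=0$ almost everywhere. For fixed $1\le p<\infty$, the minimax risk is

$$R_n=\inf_{\hat r}\ \sup\ \big\{\mathbb E[|\hat r-r(x_0)|^p]\big\}^{1/p}.$$

Here and below, an unmarked supremum runs over all $f$ and all joint laws satisfying C1–C3 with the given $G$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$.

**Definition 1.** *The lattice index of $G$ is*

$$\beta(G)=\limsup_{\lambda\to\infty}\frac{2}{\lambda^2}\ln\frac1{\eta_G(\lambda)}\in[0,\infty],\qquad\text{where}\quad\eta_G(\lambda)=\min_{\vartheta\in\mathbb R}\mathbb E\big|e^{i\lambda V}-e^{i\vartheta}\big|.$$

The law $G$ is called lattice if it is carried by an arithmetic progression. This happens exactly when $\eta_G(\lambda)=0$ for some $\lambda>0$. In that case $\eta_G$ vanishes at all multiples of $\lambda$, so $\beta(G)=\infty$.

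Let $G_M$ be the law of $V$ given $|V|\le M$. Our non-lattice condition, assumed only where stated, is the following.

- C4: $\beta(G_M)<B$ for some $M$ with $G([-M,M])>0$.

Since $\eta_G\ge G([-M,M])\,\eta_{G_M}$, condition C4 is equivalent to $\beta(G)<B$ when $V$ is bounded. Also, $\eta_G(\lambda)\ge1-|\mathbb E[e^{i\lambda V}]|$. By the Riemann–Lebesgue lemma, C4 therefore holds for every $B$ if $G$ has an absolutely continuous component.

For a law with support $\{0,\xi,1\}$, one has $\eta_G(2\pi y)\asymp\|y\|+\|y\xi\|$, where $\|\cdot\|$ is the distance to $\mathbb Z$. Hence

$$\beta(G)=\frac1{2\pi^2}\limsup_{k\to\infty}\frac1{k^2}\ln\frac1{\|k\xi\|},$$

which is zero for almost every $\xi$ and for every irrational algebraic $\xi$.

We consider three types of tails.

- T1: The support of $G$ has diameter $D\in(0,\infty)$.
- T2: For some $c>0$ and $\alpha>2$, both $\mathbb P(V>v)$ and $\mathbb P(V<-v)$ equal $\exp\{-(c+o(1))v^\alpha\}$ as $v\to\infty$.
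- T3: For some $c>0$ and all large $v$, both $G([v,2v])$ and $G([-2v,-v])$ are at least $e^{-cv^2}$.

Normal, Laplace and Student laws satisfy T3 and C4. Define

$$(q,c_*)=\begin{cases}(1,\ D),&\text{T1},\\[2pt] \big(\frac{\alpha}{\alpha-1},\ \frac{\alpha-1}{\alpha}(c\alpha)^{-1/(\alpha-1)}\big),&\text{T2},\end{cases}\qquad \lambda_n=\sqrt{\frac{2\ln n}{B}},\qquad\psi_n=c_*\lambda_n^{q-2}.$$

Under T2, we have $1<q<2$ and

$$\max_{u\ge0}(\lambda u-cu^\alpha)=c_*\lambda^q,\qquad\lambda>0.\tag{2}$$

**Lemma 1.** *If $\beta(G)<b<\infty$ and $\lambda_0>0$, then $\eta_G(\lambda)\gtrsim e^{-b\lambda^2/2}$ for $\lambda\ge\lambda_0$.*

**Proof.** For large $\lambda$, this follows from the definition. The function $\eta_G$ is continuous, and it has no positive zero because $\beta(G)<\infty$. So it is bounded below on compact subsets of $(0,\infty)$. □

## 3. Wavelet Estimator

In this section, a periodic function of $Y$ is used to remove lattice noise, whatever its coupling with $U$.

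Let $\phi$ be a Daubechies scaling function whose wavelet has at least $N+1$ vanishing moments, and put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$. The kernel $K_j(x,y)=\sum_k\phi_{j,k}(x)\phi_{j,k}(y)$ is $O(2^j)$, vanishes unless $|x-y|\lesssim2^{-j}$, and reproduces polynomials of degree at most $N$ (see [16]).

Given $\lambda>0$, let $\vartheta$ attain the minimum in Definition 1. With $2^j\asymp n^{1/(2s+1)}$, define

$$\hat m=\frac1n\sum_{i=1}^n\cos(\lambda Y_i-\vartheta)K_j(x_0,X_i),\qquad\hat r_n^{wav}=-\frac2{\lambda^2}\ln\tilde m,\tag{3}$$

where $\tilde m$ is the point of $[e^{-B\lambda^2/2},1]$ nearest to $\hat m$.

**Lemma 2.** *With a constant independent of $n$ and $\lambda$, for all large $n$,*

$$\sup\big\{\mathbb E[|\hat r_n^{wav}-r(x_0)|^p]\big\}^{1/p}\lesssim\lambda^{-2}e^{B\lambda^2/2}\Big(\eta_G(\lambda)+(1+\lambda)^{2N+2}n^{-\frac s{2s+1}}\Big).$$

**Proof.** Put $m=e^{-\lambda^2r/2}$. We have

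$$|\cos(\lambda Y-\vartheta)-\cos(\lambda f(X)U)|\le|e^{i\lambda V}-e^{i\vartheta}|.$$

Since $U$ and $V$ are each independent of $X$, it follows that

$$\big|\mathbb E[\cos(\lambda Y-\vartheta)\mid X]-m(X)\big|\le\eta_G(\lambda).$$

By the chain rule, $m^{(N)}$ is $\delta$-Hölder on $\Omega$ with constant $O((1+\lambda)^{2N+2})$. Taylor's formula and the properties of $K_j$ give

$$|\mathbb E[\hat m]-m(x_0)|\lesssim\eta_G(\lambda)+(1+\lambda)^{2N+2}2^{-js}.$$

The summands in (3) are $O(2^j)$ and have variance $O(2^j)$. Rosenthal's inequality [16] therefore yields $\mathbb E[|\hat m-\mathbb E\hat m|^p]\lesssim(2^j/n)^{p/2}$. Finally, $|\tilde m-m(x_0)|\le|\hat m-m(x_0)|$, and the logarithm has Lipschitz constant $e^{B\lambda^2/2}$ on $[e^{-B\lambda^2/2},1]$. □

For lower bounds, we use the following standard inequality (see [17]), in which $\mathrm{TV}$ denotes half the $L^1$ distance.

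**Two-point inequality.** If two members of the model have sample laws $P_0^n,P_1^n$, and their values of $r(x_0)$ differ by $\epsilon$, then $R_n\ge\frac\epsilon2\big(1-\mathrm{TV}(P_0^n,P_1^n)\big)$.

Fix a smooth function $\zeta$ supported in $[-1,1]$ with $0\le\zeta\le\zeta(0)=1$. For a sufficiently large constant $C_1$ and every $x'$,

$$\rho+\epsilon\,\zeta\Big(\frac{\cdot-x'}h\Big)\in H^s(\Omega)\quad\text{whenever}\quad h=C_1\epsilon^{1/s},\quad0<\rho<\rho+\epsilon\le B.\tag{4}$$

**Theorem 1.** *Assume C1–C3.*

*(i) If $G$ is lattice, then $R_n\asymp n^{-s/(2s+1)}$. This rate is attained by (3) with any fixed $\lambda>0$ such that $\eta_G(\lambda)=0$.*

*(ii) If $B<b<\beta(G)$, then $R_n\le n^{-(1-B/b)s/(2s+1)}$ for infinitely many $n$.*

**Remark 1.** Neither upper bound uses a moment of $V$ or the independence of $U$ and $V$.

**Proof.** (i) The upper bound is Lemma 2. For the lower bound, let $X,U,V$ be mutually independent. Compare $r\equiv B/2$ with the function (4) for $\rho=B/2$ and $x'=x_0$. The Kullback–Leibler divergence between the two laws of $(X,f(X)U)$ is $O(\epsilon^2h)$, and adding $V$ cannot increase it. Take $\epsilon$ to be a small multiple of $n^{-s/(2s+1)}$, and apply Pinsker's inequality and the two-point inequality.

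(ii) Choose $b<b'<\beta(G)$. There are arbitrarily large $\lambda$ with $\eta_G(\lambda)\le e^{-b'\lambda^2/2}$. For each of them, choose $n$ with $n^{-s/(2s+1)}\asymp e^{-b'\lambda^2/2}$. Lemma 2 gives

$$R_n\lesssim(\ln n)^Nn^{-(1-B/b')s/(2s+1)},$$

which implies the claim. □

## 4. Range Estimator

For light-tailed noise, the size of $f(x_0)$ can be read from the extreme observations near $x_0$. Put

$$T=\sqrt{2\ln n},\qquad m_n=\ln\ln n,\qquad h_n=e^{-m_n^2},\qquad J=[x_0-h_n/2,\ x_0+h_n/2],$$

and define

$$\hat a=\min\Big\{\sqrt B,\ \frac1{2T}\Big(\max_{X_i\in J}Y_i-\min_{X_i\in J}Y_i\Big)\Big\},\qquad\hat r_n^{ran}=\begin{cases}\hat a^2,&\text{T1},\\ \hat a^2-\psi_n,&\text{T2}.\end{cases}\tag{5}$$

We set $\hat a=0$ if no $X_i$ lies in $J$.

Let $U'=U$ when $f(X)\ge0$, and $U'=-U$ otherwise. Then $Y=\sqrt{r(X)}\,U'+V$. The variable $U'$ is standard normal and independent of $X$, and $|U'|=|U|$ is independent of $V$.

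**Lemma 3.** *Assume T1 or T2, and fix $0<\varepsilon<1$. Outside an event of probability $O(e^{-\varepsilon T})$, uniformly over the model, the following hold.*

*(i) $|U_i|\le T+\varepsilon$ for every $i$.*

*(ii) For each choice of sign, some $i$ satisfies $X_i\in J$, $\pm U_i'\ge T-\varepsilon$ and $|V_i|\le m_n$.*

**Proof.** Part (i) fails with probability at most $2ne^{-(T+\varepsilon)^2/2}\le2e^{-\varepsilon T}$.

A given observation satisfies (ii) with probability at least

$$\mathbb P(X\in J,\ \pm U'\ge T-\varepsilon)-\mathbb P(|U|\ge T-\varepsilon,\ |V|>m_n)=\mathbb P(U\ge T-\varepsilon)\big(h_n-2\mathbb P(|V|>m_n)\big).$$

Under T1 or T2, $\mathbb P(|V|>m_n)=o(h_n)$. Moreover, $n\mathbb P(U\ge T-\varepsilon)\gtrsim e^{\varepsilon T}/T$. So for large $n$, part (ii) fails with probability at most $2\exp(-e^{\varepsilon T/2})$. □

**Theorem 2.** *Assume C1–C3, and T1 or T2. Then*

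$$\sup\big\{\mathbb E[|\hat r_n^{ran}-r(x_0)|^p]\big\}^{1/p}\le(1+o(1))\psi_n.$$

**Remark 2.** The estimator does not depend on $s$, and under T1 it does not depend on $G$. Under T2, the uncorrected estimator $\hat a^2$ is also free of $G$ and has risk at most $(2+o(1))\psi_n$.

**Proof.** Let $a=\sqrt{r(x_0)}$ and $\omega=\sup_J|\sqrt r-a|$. Then $\omega\lesssim h_n^{\min(s,1)/2}$, so $\omega T\to0$. The loss is bounded, so events whose probability is smaller than every power of $1/T$ can be ignored. We work on the event of Lemma 3.

- **Under T1.** The range in (5) lies between $2(a-\omega)(T-\varepsilon)-D$ and $2(a+\omega)(T+\varepsilon)+D$. Hence

$$|\hat a^2-a^2|\le2\sqrt B\,|\hat a-a|\le\frac{D+2\varepsilon\sqrt B+o(1)}{\lambda_n}.$$

- **Under T2.** The range is at least $2(a-\omega)(T-\varepsilon)-2m_n$. Since $q>1$,

$$\hat a^2-a^2\ge-O(m_n/T)=-o(\psi_n).\tag{6}$$

For the other direction, put $\Lambda(\lambda)=\ln\mathbb E[e^{\lambda|V|}]$. Integrating the tail bound in T2 and using (2) gives $\Lambda(\lambda)\le(c_*+o(1))\lambda^q$. Thus, for large $n$,

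$$\Lambda(\lambda)\le(1+\varepsilon)\psi_n\lambda^2\qquad\text{for all }\lambda\ge\lambda_n.$$

Define $b>0$ by $b^2=(a+\omega)^2+2(1+2\varepsilon)\psi_n$. If $b^2\ge B$, then $\hat a\le b$ by (5). Otherwise take $\lambda=T/b\ge\lambda_n$. Since $U$ and $V$ are independent,

$$\mathbb P\big((a+\omega)|U|+|V|>bT\big)\le2\exp\Big\{\frac{(a+\omega)^2\lambda^2}2+\Lambda(\lambda)-T^2\Big\}\le\frac2n\,e^{-\varepsilon\psi_n\lambda_n^2}.$$

So, outside an event of probability at most $2e^{-\varepsilon c_*\lambda_n^q}$, every observation in $J$ has $|Y_i|\le bT$, and again $\hat a\le b$. Together with (6), this gives

$$|\hat a^2-\psi_n-a^2|\le(1+4\varepsilon+o(1))\psi_n.$$

In both cases $\varepsilon$ is arbitrary, and the theorem follows. □

## 5. Lower Bounds

This section shows that the range estimator is asymptotically minimax under C4.

Let $\gamma_t$ be the $N(0,t)$ density and $\mu=N(0,1)\otimes G$. A *coupling* is a law of $(U,V)$ with marginals $N(0,1)$ and $G$. For fixed $\rho\in(0,B)$ and a family of couplings $\pi_t$, put

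$$\tau(t)=\mathrm{TV}\big(\text{law of }\sqrt{\rho+t}\,U+V\text{ under }\pi_t,\ \ \gamma_\rho*G\big).$$

The first lemma turns such a family into two pairwise independent models.

**Lemma 4.** *Given $\rho\in(0,B)$ and $A\ge1$, there is $\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $(\pi_t)_{0\le t\le\epsilon}$ is a measurable family of couplings with $\pi_t\le A\mu$, then*

$$R_n\ge\frac\epsilon2\Big(1-n\sup_{t\le\epsilon}\tau(t)\Big).$$

*If $\tau\equiv0$, two members of the model have the same law of $(X,Y)$ and different values of $r(x_0)$.*

**Proof.** Fix $x_1\in\Omega\setminus\{x_0\}$ and let $h=C_1\epsilon^{1/s}$. For small $\epsilon$, the intervals $J_l=[x_l-h,x_l+h]$, $l=0,1$, are disjoint subsets of $\Omega$. We may also assume $2h(A+1)<1$ and $\rho+\epsilon\le B$. Put $t_l(x)=\epsilon\zeta((x-x_l)/h)$ and

$$\bar\pi=\frac1{1-4h}\Big((1-2h)\mu-\int_{J_l}\pi_{t_l(x)}\,dx\Big).$$

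This measure is nonnegative, is a coupling, and does not depend on $l$.

In model $l$, take $f=\sqrt{\rho+t_l}$, which satisfies C3 by (4). Let the law of $(U,V)$ given $X=x$ be $\pi_{t_l(x)}$ on $J_l$, $\mu$ on $J_{1-l}$, and $\bar\pi$ elsewhere. Every conditional law is a coupling, so $U$ and $V$ are each independent of $X$. The conditional laws average to $\mu$, so $U$ and $V$ are independent. Thus C1 and C2 hold.

The two conditional laws of $Y$ agree outside $J_0\cup J_1$. On $J_l$, their distance is $\tau(t_l(x))$. Hence $\mathrm{TV}(P_0^n,P_1^n)\le n\sup\tau$. The two values of $r(x_0)$ are $\rho+\epsilon$ and $\rho$, and the two-point inequality applies. □

**Lemma 5.** *Assume T1, T2 or T3. Let $\beta(G_M)<\rho<B$ and $0<\theta<1$. There are constants $A\ge1$ and $t_0>0$ such that the following holds for $0\le t\le t_0$. Under T1 or T2, let $W>0$ satisfy*

$$t\le2\theta c_*(W/\rho)^{q-2},\tag{7}$$

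*and under T3 let $W=\infty$. Then there is a coupling $\pi_t\le A\mu$, measurable in $t$, with*

$$\tau(t)\le2\exp\Big\{-\frac{W^2}{2(\rho+t)}\Big\}.$$

**Proof.** Write $\gamma=\gamma_\rho$ and $\Delta=\gamma_{\rho+t}-\gamma$. For $t\le\rho$,

$$|\Delta(w)|\lesssim t(1+w^2)\gamma_{\rho+t}(w),\qquad-\frac t\rho\gamma\le\Delta\le\gamma_{\rho+t},\qquad\gamma\le2\gamma_{\rho+t}.\tag{8}$$

We shall construct a signed measure $\sigma=\Sigma(w,v)\,dw\,G(dv)$ with three properties:

(a) Its first marginal is $\Delta(w)\,dw$, and its second marginal is zero.

(b) Its image under $(w,v)\mapsto w+v$ has a density of $L^1$ norm at most $2\int_{|w|>W}|\Delta|$.

(c) $-Ct\gamma(w)\le\Sigma(w,v)\le C\gamma_{\rho+t}(w)$.

This suffices. For small $t$, the measure $\gamma(w)\,dw\,G(dv)+\sigma$ is then a probability law with marginals $N(0,\rho+t)$ and $G$. Dividing its first coordinate by $\sqrt{\rho+t}$ gives a coupling $\pi_t\le A\mu$, and

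$$\tau(t)\le\int_{|w|>W}|\Delta|\le2e^{-W^2/(2(\rho+t))}.$$

Let $G_-$ and $G_+$ be the normalized restrictions of $G$ to two disjoint compact intervals of positive mass, with $G_-$ on the left. Under T1, choose them near the ends of the support, at distance at least $(1+\theta)D/2$ from each other. Fix $v_\pm$ in the support of $G_\pm$, and put

$$\ell=v_+-v_-,\qquad I=[-\ell/2,\ell/2).$$

All constants below are uniform in $v_\pm$, $t$ and $W$.

For an integrable function $F$, define

$$\mathcal PF=\sum_{j\in\mathbb Z}F(\cdot+j\ell),\qquad\Pi F=F-\mathbf 1_I\,\mathcal PF.$$

Then $\mathcal P\Pi F=0$, $\int\Pi F=0$ and $\|\Pi F\|_1\le2\|F\|_1$. On a function $H(w,v)$, these operators act in $w$. We also write

$$\bar H(w)=\int H(w,v)\,G(dv),\qquad\mathcal SH(w)=\int H(w+v_--v,v)\,G(dv).$$

**Step 1: the periodic part.** Moving mass between $v_-$ and $v_+$ cannot change the law of the sum modulo $\ell$. We first cancel $\mathcal P\Delta$ by using other values of $V$.

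Let $\omega_k=2\pi k/\ell$. Poisson's summation formula gives $\mathcal P\Delta(w)=\sum_{k\ne0}\Delta_ke^{i\omega_kw}$, where

$$\Delta_k=\ell^{-1}\big(e^{-(\rho+t)\omega_k^2/2}-e^{-\rho\omega_k^2/2}\big),\qquad|\Delta_k|\lesssim t\,\omega_k^2e^{-\rho\omega_k^2/2}.$$

Put $z_k(v)=(e^{i\omega_k(v_--v)}-1)\mathbf 1_{\{|v|\le M\}}$ and, with $0/0=0$,

$$H_1(w,v)=-\mathbf 1_I(w)\sum_{k\ne0}\frac{\Delta_k}{\int|z_k|\,dG}\,\frac{\overline{z_k(v)}}{|z_k(v)|}\,e^{i\omega_kw}.\tag{9}$$

We have $\int|z_k|\,dG\gtrsim\eta_{G_M}(|\omega_k|)$. By Lemma 1, applied to $G_M$ with $\beta(G_M)<b<\rho$, the series converges absolutely and $|H_1|\lesssim t$. The function $H_1$ is real, is supported in $I\times[-M,M]$, and satisfies $\int H_1(w,v)\,dw=0$. Comparing Fourier coefficients gives

$$\mathcal P\big(\Delta+\mathcal SH_1-\bar H_1\big)=0.\tag{10}$$

**Step 2: large values of $V$.** Under T1, put $H_2=0$. Otherwise, define

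$$u(w)=\begin{cases}\big(|w|/(\rho c\alpha)\big)^{1/(\alpha-1)},&\text{T2},\\ \kappa|w|,&\text{T3},\end{cases}\qquad\kappa=\min\Big\{\frac18,\frac1{1+2c\rho}\Big\},$$

and let $I_w=\operatorname{sgn}(w)\,[u(w),2u(w)]$. Choose $w_0$ so large that, for $|w|\ge w_0$, we have $G(I_w)>0$, $u(w)\le|w|/8$ and $|v_-|\le|w|/4$. Define $H_2$ by

$$H_2(w+v_--v,\ v)=-\Delta(w)\,\mathbf 1_{\{w_0\le|w|\le W\}}\,\frac{\mathbf 1_{I_w}(v)}{G(I_w)}.$$

Then

$$\mathcal SH_2=-\Delta\,\mathbf 1_{\{w_0\le|w|\le W\}}.\tag{11}$$

Suppose that $H_2(z,v)\ne0$, where $z=w+v_--v$, and write $u=u(w)$. Then $|z|\le|w|-u+|v_-|$. By (8),

$$\frac{|H_2(z,v)|}{\gamma(z)}\lesssim t(1+w^2)\exp\Big\{\frac{tw^2}{2\rho^2}-\frac{|w|u}\rho+\frac{u^2}{2\rho}-\ln G(I_w)+O(|w|)\Big\}.\tag{12}$$

Under T2, $-\ln G(I_w)=(c+o(1))u^\alpha$ and $u^2+|w|=o(|w|^q)$ as $|w|\to\infty$. The number $u$ is the maximizer in (2) for $\lambda=|w|/\rho$. Moreover, (7) and $|w|\le W$ give $tw^2/(2\rho^2)\le\theta c_*(|w|/\rho)^q$. So the exponent in (12) is at most $-(1-\theta-o(1))c_*(|w|/\rho)^q$.

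Under T3, for $t\le\kappa\rho/2$, the exponent is at most $-\kappa w^2/(4\rho)+O(|w|)$. In both cases,

$$|H_2(z,v)|\lesssim t\gamma(z).$$

Furthermore, $|v|\le|w|/4$, so $|z|\ge3|v|-|v_-|$. Summing over $z$ along a progression of step $\ell$ gives

$$\sup_z|\mathcal PH_2(z,v)|\lesssim t\gamma(2v),\qquad\text{and hence}\qquad|\mathcal S(\mathbf 1_I\mathcal PH_2)(w)|\lesssim t\gamma(w).\tag{13}$$

The second bound holds because only values $v=w+O(1)$ contribute to the integral.

**Step 3: transport between $v_-$ and $v_+$.** Set

$$H=H_1+\Pi H_2,\qquad\mathcal E=\Pi\big(\Delta\mathbf 1_{\{|w|>W\}}\big),\qquad\tilde\Delta=\Delta-\mathcal E+\mathcal SH-\bar H.$$

By Steps 1 and 2, $|H(w,v)|\lesssim t\gamma(w)$, and $\int H(w,v)\,dw=0$ for every $v$. By (10) and $\mathcal P\Pi=0$, we have $\mathcal P\tilde\Delta=0$.

The functions $\mathcal SH_1$ and $\Delta-\mathcal E-\Delta\mathbf 1_{\{|w|\le W\}}$ are $O(t)$ and are supported in a fixed bounded interval. Combining this with (11) and (13),

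$$\tilde\Delta=\Delta_*+O(t\gamma),\qquad\Delta_*=\begin{cases}\Delta\mathbf 1_{\{|w|\le W\}},&\text{T1},\\0,&\text{T2 or T3}.\end{cases}\tag{14}$$

Define

$$F_+(w)=\sum_{j\ge0}\tilde\Delta(w-j\ell)=-\sum_{j\ge1}\tilde\Delta(w+j\ell),\qquad F_-=\Delta-\bar H-F_+.\tag{15}$$

The two series agree because $\mathcal P\tilde\Delta=0$. Clearly $F_+(w)-F_+(w-\ell)=\tilde\Delta(w)$.

Under T1 and for $0\le w\le W$, (8) gives

$$\sum_{j\ge1}|\Delta_*(w+j\ell)|\lesssim t(1+w^2)\gamma_{\rho+t}(w+\ell)\le t(1+w^2)\gamma(w)\exp\Big\{\frac w{\rho+t}\Big(\frac{tw}{2\rho}-\ell\Big)\Big\}\lesssim t\gamma(w).$$

The last step uses $\ell\ge(1+\theta)D/2$ and $tw/(2\rho)\le\theta D$, which follows from (7). For $w>W$ the sum vanishes, and the symmetric bound holds for $w<0$.

Now insert (14) into (15), using the second series for $w\ge0$ and the first for $w<0$. Under each of T1–T3, this gives

$$F_+=\Delta_*\mathbf 1_{\{w<0\}}+O(t\gamma),\qquad F_-=\Delta-\Delta_*\mathbf 1_{\{w<0\}}+O(t\gamma).$$

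At each point, the main terms equal either $\Delta$ or $0$. By (8),

$$-Ct\gamma\le F_\pm\le C\gamma_{\rho+t}.\tag{16}$$

**Step 4: the marginals.** Consider

$$\sigma_{v_-,v_+}=F_-(w)\,dw\,\delta_{v_-}(dv)+F_+(w)\,dw\,\delta_{v_+}(dv)+H(w,v)\,dw\,G(dv).$$

Its first marginal has density $F_-+F_++\bar H=\Delta$. Since $\Delta$ and $\mathcal E$ are even almost everywhere,

$$-\ell\int F_+=\int w\,\tilde\Delta(w)\,dw=\int(v-v_-)\Big(\int H(w,v)\,dw\Big)G(dv)=0.$$

Fubini's theorem applies here by the support and size bounds in Steps 1 and 2. It follows that $\int F_-=0$ as well, so the second marginal vanishes.

The image of $\sigma_{v_-,v_+}$ under addition has, at the point $w+v_-$, the density

$$F_-(w)+F_+(w-\ell)+\mathcal SH(w)=\big(\Delta-\bar H-\tilde\Delta+\mathcal SH\big)(w)=\mathcal E(w).$$

Thus (a) and (b) hold for $\sigma_{v_-,v_+}$.

Let $\sigma$ be its average with respect to $G_-(dv_-)\,G_+(dv_+)$. Properties (a) and (b) are preserved. Property (c) follows from (16), $|H|\lesssim t\gamma$ and $G_\pm\lesssim G$. All the formulas are jointly measurable in their parameters, which completes the proof. □

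**Theorem 3.** *Assume C1–C3.*

*(i) If C4 holds together with T1 or T2, then $R_n/\psi_n\to1$.*

*(ii) If C4 and T3 hold, then two members of the model have the same law of $(X,Y)$ and different values of $r(x_0)$. In particular, $\inf_nR_n>0$.*

*(iii) If $G$ has finite support and is not lattice, then $\limsup_{n\to\infty}R_n/\psi_n=1$, whether or not C4 holds.*

**Remark 3.** Under T1, Theorems 1 and 3 locate a threshold at $\beta(G)=B$. If $\beta(G)<B$, then $\sqrt{\ln n}\,R_n\to D\sqrt{B/2}$. If $\beta(G)>B$, the risk is polynomially small along a subsequence. For finitely supported $G$, the rate $n^{-s/(2s+1)}$ is attainable if and only if $G$ is lattice.

**Remark 4.** Under T1, the proof of Theorem 2 uses nothing about $V$ except the diameter of its support. So, under T1 and C4, knowing the law of $V$ and its independence from each of $X$ and $U$ does not improve even the constant in the risk.

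**Proof.** (i) The upper bound is Theorem 2. For the lower bound, fix $\beta(G_M)<\rho<B$ and $0<\theta<1$, and take

$$W=\sqrt{2B\ln n}=B\lambda_n,\qquad\epsilon_n=2\theta c_*(W/\rho)^{q-2}.$$

Then $\epsilon_n\to0$, and (7) holds for $t\le\epsilon_n$. Lemma 5 gives

$$\sup_{t\le\epsilon_n}\tau(t)\le2n^{-B/(\rho+\epsilon_n)}=o(1/n).$$

By Lemma 4,

$$R_n\ge(1-o(1))\,\theta\,(\rho/B)^{2-q}\,\psi_n.\tag{17}$$

Let $\theta\to1$ and $\rho\to B$.

(ii) Lemma 5 gives $\tau(t)=0$ for all $t\le t_0$. Apply Lemma 4 with $\epsilon=\min(t_0,\epsilon_0)$.

(iii) The upper bound is again Theorem 2. Fix any $\rho\in(0,B)$ and $\theta\in(0,1)$. We repeat the construction of Lemma 5, in which the condition $\beta(G_M)<\rho$ served only to bound the series (9).

Let $v_\pm$ be the extreme atoms, so that $G_\pm=\delta_{v_\pm}$ and $\ell=D$. Let $[-M,M]$ contain the support. Since $G$ is not lattice, it has an atom $v_0$ for which $\xi=(v_0-v_-)/D$ is irrational. Hence $\int|z_k|\,dG\gtrsim\|k\xi\|$.

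Let $Q$ run through the denominators of the continued fraction convergents of $\xi$. Then $\|k\xi\|\ge1/(2Q)$ for $0<|k|<Q$ (see [18]). Take

$$n=\big\lfloor\exp(\pi^2\rho Q^2/D^2)\big\rfloor,$$

with $W$ and $\epsilon_n$ as in (i). Then $t\le\epsilon_n\lesssim1/Q$.

Keep only the terms with $0<|k|<Q$ in (9). By dominated convergence,

$$\sup|H_1|\lesssim\sum_{0<k<Q}\frac{k^2e^{-2\pi^2\rho k^2/D^2}}{Q\|k\xi\|}\longrightarrow0.$$

Add the omitted part $\mathcal E_1(w)=\mathbf 1_I(w)\sum_{|k|\ge Q}\Delta_ke^{i\omega_kw}$ to $\mathcal E$. This function is even almost everywhere, has integral zero, and is uniformly $O(n^{-2}\ln n)$. With this change, $\mathcal P\tilde\Delta=0$ still holds.

Steps 3 and 4 now apply with every term $O(t\gamma)$ replaced by $o(1)\gamma$, uniformly in $t\le\epsilon_n$. For large $Q$, they give couplings $\pi_t\le A\mu$ with

$$\tau(t)\le2n^{-B/(\rho+\epsilon_n)}+\|\mathcal E_1\|_1=o(1/n).$$

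So (17) holds along this sequence of sample sizes. Letting $\theta\to1$ and $\rho\to B$ finishes the proof. □

## 6. Conclusions

This paper examines pointwise estimation in model (1), with normal multiplicative noise, when the design and the two noises are only pairwise independent. For lattice additive noise, the usual Hölder rate is recovered by a wavelet estimator with a periodic response. Under the non-lattice condition C4, an estimator based on the local range is asymptotically minimax, including the constant, for the tails T1 and T2. For the tails T3, the function is not identifiable under C4. In particular, when both noises are normal, pairwise independence does not suffice for consistent estimation.

The boundary case $\beta(G)=B$ is not settled in general. Additive noise whose two tails have different orders, and multiplicative noise that is not normal, are also left open.

## References

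1. Wang, L.; Brown, L.D.; Cai, T.T.; Levine, M. Effect of mean on variance function estimation in nonparametric regression. *Ann. Stat.* **2008**, *36*, 646–664.
2. Cai, T.T.; Wang, L. Adaptive variance function estimation in heteroscedastic nonparametric regression. *Ann. Stat.* **2008**, *36*, 2025–2054.
3. Shen, Y.; Gao, C.; Witten, D.; Han, F. Optimal estimation of variance in nonparametric regression with random design. *Ann. Stat.* **2020**, *48*, 3589–3618.
4. Aronow, P.M.; Lopatto, P. Nearly-minimax variance estimation under rough random design. *arXiv* **2026**, arXiv:2607.13170.
5. Chesneau, C.; El Kolei, S.; Kou, J.; Navarro, F. Nonparametric estimation in a regression model with additive and multiplicative noise. *J. Comput. Appl. Math.* **2020**, *380*, 112971.
6. Kou, J.; Huang, Q.; Guo, H. Pointwise wavelet estimations for a regression model in local Hölder space. *Axioms* **2022**, *11*, 466.
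7. Matias, C. Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* **2002**, *6*, 271–292.
8. Butucea, C.; Matias, C. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **2005**, *11*, 309–340.
9. Wu, Y.; Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Stat.* **2020**, *48*, 1981–2007.
10. Kotekal, S. Variance estimation in compound decision theory under boundedness. *Adv. Neural Inf. Process. Syst.* **2024**, *37*.
11. Makarov, G.D. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.* **1982**, *26*, 803–806.
12. Bernard, C.; Jiang, X.; Wang, R. Risk aggregation with dependence uncertainty. *Insur. Math. Econ.* **2014**, *54*, 93–108.
13. Gladkov, N.A.; Kolesnikov, A.V.; Zimin, A.P. On multistochastic Monge–Kantorovich problem, bitwise operations, and fractals. *Calc. Var. Partial Differ. Equ.* **2019**, *58*, 173.
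14. Goldenshluger, A.; Tsybakov, A. Estimating the endpoint of a distribution in the presence of additive observation errors. *Stat. Probab. Lett.* **2004**, *68*, 39–49.
15. Wintner, A. The linear difference equation of first order for angular variables. *Duke Math. J.* **1945**, *12*, 445–449.
16. Härdle, W.; Kerkyacharian, G.; Picard, D.; Tsybakov, A. *Wavelets, Approximation, and Statistical Applications*; Springer: New York, NY, USA, 1998.
17. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
18. Khinchin, A.Y. *Continued Fractions*; University of Chicago Press: Chicago, IL, USA, 1964.
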